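\documentclass{amsart}
\usepackage{amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\ES}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hid}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\audit}{\mathsf{audit}}
\newcommand{\suc}{\mathsf{succ}}
\newcommand{\val}{\mathsf{val}}

\begin{document}
\title{Synthesis with Privacy Against a Statistical Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In synthesis with privacy, as introduced by Kupferman, Leshkowitz, and Shamash
Halevy, some signals of a system are hidden, and a secret counts as protected if
both of its truth values are consistent with every observation. This ignores what
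an observer can learn from frequencies. We study an observer who may use them,
assuming uniformly random inputs. We show that synthesis is undecidable for
\emph{every} notion of privacy that lies between perfect secrecy and the absence
of almost-sure disclosure.

Given a Turing machine, we construct a safety LTL specification and a one-bit
secret with the following gap. If the machine accepts, then a deterministic
finite-state transducer realizes the specification while the observer sees uniform
noise that is independent of the secret. If it rejects, then in every realization,
even a randomized one with infinite memory, the observer almost surely learns the
secret by checking whether she sees a normal sequence. In both cases the secret can
be hidden in the original sense, even from an observer who knows the transducer.
Similar gaps hold for randomized transducers when only outputs are hidden, and for
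differential privacy with hidden outputs.

The proof shows that perfect secrecy can force a system to run an arbitrary program
on the beliefs of the observer. Consequently, every effectively closed specification
can be simulated in real time, using additional signals, by a safety LTL
specification with a perfectly hidden bit, and some safety LTL specifications admit
perfect secrecy only by noncomputable strategies. We also show that for safety
specifications and secrets that depend on a bounded prefix, knowing the system does
not increase the success probability that the observer can guarantee.
\end{abstract}

\maketitle

\section{Introduction}

In \emph{synthesis}, we start with a specification and seek a system that satisfies
it for all inputs \cite{PR89}. A correct system may still reveal too much, and so
one would like synthesis to guarantee \emph{privacy} too. The standard definitions
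of privacy are probabilistic. They include perfect secrecy \cite{Sha49},
probabilistic noninterference \cite{Gra90}, bounds on information flow \cite{Smi09},
and differential privacy \cite{DMNS06,DNPR10}. Much of the work on privacy in
synthesis, on the other hand, is \emph{possibilistic}: it asks only which
computations are consistent with an observation \cite{DDM10,FHLST20,KL22}.

Kupferman, Leshkowitz, and Shamash Halevy \cite{KLS25} give a general framework of
the second kind. A system interacts with its environment via input signals $I$ and
output signals $O$. An observer watches all the signals outside a set $\Hid$ and
tries to evaluate a secret $\psi$. The secret is hidden if each observation can be
completed both to a computation that satisfies $\psi$ and to one that does not. They
show that synthesis with this requirement is 2EXPTIME-complete for LTL, also when
the observer knows the specification. They further define privacy against an
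observer who knows the synthesized transducer, and show how to verify it.

None of these observers counts. Suppose that a scheduler tends to grant a resource
in a quarter of the rounds if some user is privileged, and in three quarters of them
otherwise. Every sequence of grants may be possible in both cases, and yet the
privilege is soon evident. This weakness of possibilistic definitions is well known
\cite{Gra90}. For a \emph{given} finite-state system with random inputs and a secret
initial bit, it can be detected: perfect secrecy and almost-sure disclosure are both
decidable, and the success probability of the best observer can be approximated
\cite{Tze92,CK14}. It is thus natural to ask whether the synthesis framework of
\cite{KLS25} can be strengthened to give some statistical guarantee, even a weak
one.

We show that it cannot. Our main result, Theorem~\ref{main}, concerns uniformly
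random inputs, an observer who sees exactly the outputs, and a secret that is a
single bit of the first input. It translates a Turing machine $M$ to a safety LTL
specification with the following properties.
\begin{itemize}
\item If $M$ accepts, then the specification is realized by a deterministic
finite-state transducer whose outputs are uniformly distributed and independent of
the secret.
\item If $M$ rejects, then in every realization, almost surely, the secret holds iff
the output sequence is not normal in the sense of Borel. The realization may use
randomness and infinite memory.
\end{itemize}
In both cases, the secret can be hidden in the sense of \cite{KLS25} from an
observer who knows the transducer. Thus, no algorithm can tell specifications for
which privacy can be made perfect from those for which every solution loses its
secret to one fixed test. It follows that synthesis is undecidable for all notions
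of privacy between these extremes, and that the least possible leakage cannot be
approximated. We prove similar gaps for randomized transducers when only outputs are
hidden, and for differential privacy with hidden outputs.

The idea is to store the tape of $M$ in the \emph{beliefs of the observer}, namely
in the probabilities of hidden bits given the visible history. We first show that
perfect secrecy can enforce linear equations between the beliefs in successive
rounds. This does not suffice for running a program, as programs branch. Whenever
the system chooses a branch, it may correlate its choice with the hidden bits, and
so split a belief into different beliefs with the same average \cite{AM95}. Linear
equations on the average do not notice this. Our main technical contribution is a
way to prevent such splits. We store a number $\rho$ as a pair of probabilities
$(\rho,\rho^2)$. The environment may start, at any time, an endless \emph{audit},
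which a pair $(p,q)$ survives only if $q\geq p^2$. The stored pairs are extreme
points of this region, and so they cannot be split.

The construction also shows how much expressive power secrecy adds to LTL. Every
specification whose bad prefixes can be enumerated by a Turing machine can be
simulated, round by round, by a safety LTL specification with one perfectly hidden
bit (Theorem~\ref{universal}). In particular, perfect secrecy may be achievable only
by noncomputable strategies. Finally, we revisit the distinction made in
\cite{KLS25} between knowing the specification and knowing the transducer. For
safety specifications and secrets that depend on a bounded prefix, a minimax
argument shows that it does not affect the success probability that a statistical
observer can guarantee (Theorem~\ref{minimax}).

The closest earlier result is by Fijalkow, Kiefer, and Shirmohammadi \cite{FKS20}.
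They show that it is undecidable whether a labelled Markov decision process (MDP)
has a strategy that induces the same distribution on traces as a given Markov chain.
This is an exact problem about unrestricted strategies, and the hardness part of our
Corollary~\ref{degrees}(2) is its analogue for LTL. Their reduction is from a
co-recursively enumerable problem about probabilistic automata. The existence of a
finite-state solution is recursively enumerable, so such a reduction cannot provide
finite-state solutions for all its positive instances. For memoryless strategies,
problems of this kind are decidable \cite{FKS20,KT20}. Our gap covers all classes of
strategies from finite-state to unrestricted. It is in the spirit of the gap theorem
for probabilistic automata \cite{CL89}, which we do not use. Further away are logics
for probabilistic hyperproperties \cite{ABBD20,DFT20,CF26}, which can express
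secrecy among many other properties, and work on opacity in MDPs
\cite{BCS15,BHL17}, which measures the probability that an observation rules out one
value of the secret. Our results concern statistical privacy. They do not address
the question, raised in \cite{KLS25}, of possibilistic synthesis against an observer
who knows the transducer.

\section{Preliminaries}

\subsection{Synthesis}
Let $I$ and $O$ be disjoint finite sets of input and output signals. A
\emph{computation} is a word in $(2^{I\cup O})^\omega$. Its positions are
\emph{rounds}, numbered from $0$, and its finite prefixes are \emph{histories}. A
\emph{specification} is a set of computations, typically given by an LTL formula. It
is a \emph{safety} specification if it consists of the computations that avoid some
set of bad prefixes. We use variables with finite ranges, encoded by signals. The
range of an input variable has size a power of two, and the value $0$ is always
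encoded by setting all signals to false.

A \emph{transducer} is a deterministic finite-state machine that, in each round,
reads a letter in $2^I$ and then writes a letter in $2^O$. A \emph{randomized
transducer with $\kappa$ coins} also reads $\kappa$ fresh fair bits in each round.
These bits are not part of the computation. Most generally, a \emph{strategy} maps a
history and an input letter to a distribution on $2^O$.

A strategy and an input sequence $w$ induce a probability measure $P(\cdot\mid w)$
on computations. Unless stated otherwise, the input letters are independent and
uniform, and we denote the resulting measure, as well as the strategy, by $P$. A
measure is obtained in this way iff
\begin{equation}\label{causal}
\text{the input of each round is uniform and independent of all earlier rounds.}
\end{equation}
Condition~\eqref{causal} is preserved when we delete signals, regard inputs as
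outputs, or recompute outputs from the rounds so far. It is also preserved when we
condition on a history and keep only the rounds that follow it.

A strategy \emph{realizes} $\varphi$ if every computation all of whose prefixes have
positive probability satisfies $\varphi$. For transducers, this is the usual notion.
For a safety specification it is equivalent to $P(\varphi)=1$. In this case the
realizations are defined by linear equations on the probabilities of histories.
Hence they form a convex set, which is compact under pointwise convergence of these
probabilities.

\subsection{Possibilistic and statistical privacy}
Let $\Hid\subseteq I\cup O$ be a set of \emph{hidden} signals, and let $\V$ consist
of the other, \emph{visible}, signals. The \emph{observation} of a computation is
its restriction to $\V$. A \emph{secret} is an LTL formula $\psi$. It is
\emph{bounded} if its only temporal operator is $X$. The secret in our constructions
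is a single signal $s$, which as a formula refers to round $0$.

Following \cite{KLS25}, a transducer $\T$ \emph{hides $\psi$ from an observer that
knows $\T$} if for every computation of $\T$ there is a computation of $\T$ with the
same observation and the opposite value of $\psi$. When $\T$ realizes the
specification, this implies privacy against the less informed observers studied
there.

We define two extremes of statistical privacy. A strategy $P$ \emph{perfectly hides}
$\psi$ if the value of $\psi$ is a fair bit that is independent of the observation.
It \emph{discloses} $\psi$ if the value of $\psi$ is almost surely equal to a
measurable function of the observation. A \emph{statistical privacy notion} is any
property of triples $\langle P,\psi,\Hid\rangle$ that holds whenever $P$ perfectly
hides $\psi$ and fails whenever $P$ discloses $\psi$. For example, one may require
that the best guess of $\psi$ is correct with probability at most $0.99$, that the
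conditional entropy of $\psi$ given the observation is positive, or that its
posterior probability is almost surely in $[\frac13,\frac23]$.

A sequence over a finite alphabet $\Xi$ is \emph{normal} if for every $n$, when the
sequence is cut into consecutive blocks of length $n$, each word in $\Xi^n$ has
limit frequency $|\Xi|^{-n}$. A sequence of independent uniform letters is almost
surely normal.

\begin{exa}
Let $\Hid=I=\{s,i_1,i_2\}$ and $O=\{o\}$, and consider the specification
\[
\big(s\wedge G(o\leftrightarrow (i_1\wedge i_2))\big)\vee
\big(\neg s\wedge G(o\leftrightarrow (i_1\vee i_2))\big).
\]
A transducer $\T$ that realizes it can generate every output sequence with either
value of $s$. So $\T$ hides $s$ from an observer that knows $\T$. Still, $\T$
discloses $s$, as the frequency of $o$ is $\frac14$ in one case and $\frac34$ in the
other. Now weaken the two equivalences to $(i_1\wedge i_2)\rightarrow o$ and
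$o\rightarrow(i_1\vee i_2)$. Then $\T$ remains a possibilistic solution, but there
is a better one: copying $i_1$ to $o$ perfectly hides $s$. \qed
\end{exa}

\subsection{Affine automata}
An \emph{affine automaton} $\A$ over an alphabet $\Sigma$ has finitely many
locations, one of them initial, $d$ registers with values in $[0,1]$, and a finite
set $\Delta$ of transitions. A transition has a source location, a letter, and a
target location. For each register $i$, it also has a \emph{guard}
$[\gamma^-_i,\gamma^+_i]\subseteq[0,1]$ and an \emph{update}
$\rho\mapsto\alpha_i\rho+\beta_i$ that maps the guard into $[0,1]$. We require that
$\alpha_i\neq0$ and that all the constants are dyadic rationals. We also require
determinism: two transitions with the same source and letter have disjoint guards
for some register.

A \emph{configuration} consists of a location and values for the registers. A run
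starts in the initial location with all registers $0$. On each letter it takes the
transition whose guards contain the current values, and applies its updates. If
there is no such transition, the run is stuck. The language $L(\A)$ consists of the
infinite words on which the run is never stuck.

A language $C\subseteq\Sigma^\omega$ is \emph{effectively closed} if it consists of
the words that avoid a recursively enumerable set of prefixes. It is given by a
machine that enumerates them. When we say that a Turing machine accepts or rejects,
we refer to its run on the empty tape. No decidable set contains all accepting
machines and no rejecting machine \cite{Rog67}. The following lemma uses a standard
encoding of stacks \cite{KCG94,SS95}.

\begin{lem}\label{stacks}
The following constructions are effective.
\begin{enumerate}
\item From a Turing machine $M$, an affine automaton $\A_M$ over a one-letter
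alphabet. If $M$ accepts, then the run of $\A_M$ is infinite and visits finitely
many configurations. If $M$ rejects, then the run gets stuck.
\item From an effectively closed language $C$, an affine automaton with language
$C$.
\end{enumerate}
\end{lem}

\begin{proof}
Encode a binary stack $w_1\cdots w_n$, with $w_1$ on top, by
$\sum_i(2w_i+1)4^{-i}$. The disjoint guards $\{0\}$, $[\frac14,\frac12]$, and
$[\frac34,1]$ detect an empty stack, a top $0$, and a top $1$. Pushing $b$ is the
map $\rho\mapsto(\rho+2b+1)/4$, and popping $b$ is its inverse. Hence affine
automata simulate, step by step, deterministic machines with several stacks that
read one letter in each step.

For (1), we simulate $M$ with two stacks, idle if it accepts, and get stuck if it
rejects. For (2), the machine pushes each incoming letter on one of two inbox
stacks. Meanwhile, it executes stages $n=1,2,\ldots$ with its other stacks. In stage
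$n$ it switches to the other inbox, and appends the content of the old inbox, in
order of arrival, to a stored word. It then runs the enumeration for $n$ steps, and
gets stuck if a prefix of the stored word is listed. Each stage is finite, so the
machine gets stuck iff its input has a listed prefix.
\end{proof}

\section{Computing on the Beliefs of the Observer}

We translate affine automata to LTL via an intermediate formalism, in which beliefs
are constrained directly. An \emph{expectation specification} $\ES$ consists of an
input alphabet $A$, a visible output alphabet $B$, a hidden output alphabet $Y$, a
dummy letter $\sigma_\bot\in\Gamma=A\times B\times Y$, and functions
$\ell_1,\ldots,\ell_m:\Gamma^2\rightarrow\mathbb Z$. We write
$\sigma_t=(a_t,b_t,h_t)$ for the letter of round $t$, and set
$\sigma_{-1}=\sigma_\bot$. A \emph{view} is a finite word $v$ over $A\times B$. We
identify it with the event that $(a_0,b_0)(a_1,b_1)\cdots$ starts with $v$. A
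strategy \emph{solves} $\ES$ if
\[
\E[\ell_k(\sigma_{t-1},\sigma_t)\mid v]=0
\]
for all $k$, all $t\geq0$, and all views $v$ of length $t+1$ and positive
probability.

Functions with dyadic values can be scaled to integer ones. A Boolean condition on
two successive letters can be enforced almost surely by taking $\ell_k$ to be the
indicator of its violation. Finally, we can require that a function $\ell\leq2$ has
a nonnegative conditional expectation. For this we add a hidden \emph{slack bit}
$\zeta$, and use the function $\ell(\sigma_{t-1},\sigma_t)-2\zeta_t$.

\subsection{Expectations can enforce a computation}

\begin{lem}\label{rigid}
Given an affine automaton $\A$ over $2^{I_0\cup O_0}$, we can construct a number
$\kappa$ and an expectation specification $\ES$, with $A=2^{I_0\cup\{\audit\}}$ and
$B=2^{O_0}$, such that the following hold.
\begin{enumerate}
\item If a view in which $\audit$ is always false has positive probability in a
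solution of $\ES$, then $\A$ is not stuck on it.
\item For every strategy $S$ that realizes $L(\A)$, there is a solution of $\ES$
that generates the signals in $O_0$ by running $S$ on the signals in $I_0$.
\item If $I_0=O_0=\varnothing$, and the run of $\A$ is infinite and visits finitely
many configurations, then a randomized transducer with $\kappa$ coins solves $\ES$.
\end{enumerate}
\end{lem}

\begin{proof}
A hidden letter consists of a \emph{tag} $\tau\in\Delta\cup\{\iota\}$, a \emph{mode}
$\mu\in\{0,1\}$, bits $x_i$ and $y_i$ for each register $i$, and slack bits. Here,
$\iota$ is a dummy transition whose target is the initial location. In
$\sigma_\bot$, the tag is $\iota$ and all the bits are $0$. The intention is that if
register $i$ has value $\rho_i$, then the conditional expectations of $x_i$ and
$y_i$ are $\rho_i$ and $\rho_i^2$.

Primed variables refer to the current round and unprimed ones to the previous round.
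There are three Boolean conditions. First, $\mu'=\mu\vee\audit'$. Second, if
$\mu'=1$, then $\tau'=\tau$. Third, if $\mu'=0$, then $\tau'\in\Delta$, its source
is the target of $\tau$, and its letter is the current assignment to $I_0\cup O_0$.

For a tag $\theta$ and a mode $z$, let $J^z_\theta$ be the indicator of
``$\tau'=\theta$ and $\mu'=z$''. For each $\theta\in\Delta$ and each register $i$,
with the guard and update of $\theta$, we require the following. All expectations
are conditioned on the view up to and including the current round.
\begin{align}
&\E[J^0_\theta\,(x_i-\gamma_i^-)]\geq0,
&&\E[J^0_\theta\,(\gamma_i^+-x_i)]\geq0,\label{guard}\\
&\E[J^0_\theta\,(x_i'-\alpha_ix_i-\beta_i)]=0,
&&\E[J^0_\theta\,(y_i'-\alpha_i^2y_i-2\alpha_i\beta_ix_i-\beta_i^2)]=0.
\label{update}
\end{align}
For each tag $\theta$, each register $i$, and both signs, we also require
\begin{equation}\label{fold}
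\E[J^1_\theta\,(x_i'\pm(2x_i-1))]\geq0,\qquad
\E[J^1_\theta\,(y_i'-4y_i+4x_i-1)]=0.
\end{equation}
Intuitively, once an audit starts, the system has to apply the folding map
$\rho\mapsto|2\rho-1|$ forever. The use of repeated folding to capture a quadratic
function is borrowed from approximation theory \cite{BN01,Yar17}.

We prove (1) in two steps. Fix a solution of $\ES$.

\smallskip
\emph{Step 1: all beliefs lie on or above the parabola.}
Fix a register $i$, and omit its index. For a view $v$ of length $t+1$ and a tag
$\theta$ such that the event ``$v$ and $\tau_t=\theta$'' has positive probability,
let $p(v,\theta)$ and $q(v,\theta)$ be the expectations of $x_t$ and $y_t$ given
this event. Let $D$ be the supremum of $p(v,\theta)^2-q(v,\theta)$ over all such
pairs. Note that $|D|\leq1$. We claim that $D\leq0$.

Consider such a pair, with values $p$ and $q$, and an input $a$ in which $\audit$
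holds. By~\eqref{causal}, conditioning also on $a_{t+1}=a$ does not change $p$ and
$q$. Split the resulting event according to the visible output $b$ of round $t+1$.
For each part of positive probability, let $p_b$ and $q_b$ be the expectations of
$x_t$ and $y_t$ in it. Their weighted averages are $p$ and $q$. As squaring is
convex, some $b$ satisfies $p_b^2-q_b\geq p^2-q$.

Let $v'=v\cdot(a,b)$. Given $v'$, we almost surely have $\mu_{t+1}=1$ and
$\tau_{t+1}=\tau_t$. Hence, by~\eqref{fold}, we have $p(v',\theta)\geq|2p_b-1|$ and
$q(v',\theta)=4q_b-4p_b+1$. Therefore,
\[
D\ \geq\ (2p_b-1)^2-(4q_b-4p_b+1)\ =\ 4(p_b^2-q_b)\ \geq\ 4(p^2-q).
\]
Taking the supremum gives $D\geq4D$, and so $D\leq0$.

\smallskip
\emph{Step 2: beliefs on the parabola cannot be split.}
Let $v$ be a view of length $t+1$ and positive probability in which $\audit$ is
always false. We prove by induction on $t\geq-1$ that $\A$ is not stuck on $v$, and
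that given $v$ the following hold: the tag $\tau_t$ is almost surely the last
transition of the run, and the expectations of $x_{t,i}$ and $y_{t,i}$ are $\rho_i$
and $\rho_i^2$, where $\rho_i$ is the value of register $i$ at the end of the run.
For the empty view, this holds by the choice of $\sigma_\bot$.

Assume that the claim holds for $v$, and let $a$ be an input in which $\audit$ is
false. Split the event ``$v$ and $a_{t+1}=a$'' according to the pair
$(b,\theta)=(b_{t+1},\tau_{t+1})$, and keep the parts whose conditional probability
$\pi_{b\theta}$ is positive. Fix a register, and let $p_{b\theta}$ and $q_{b\theta}$
be the expectations of its bits $x_t$ and $y_t$ in each part. For
$v'=v\cdot(a,b)$, the equations in~\eqref{update} give
\[
q(v',\theta)-p(v',\theta)^2=\alpha^2\,(q_{b\theta}-p_{b\theta}^2).
\]
Since $\alpha\neq0$, Step~1 implies that $q_{b\theta}\geq p_{b\theta}^2$. By the
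induction hypothesis and~\eqref{causal}, the weighted averages of $p_{b\theta}$ and
$q_{b\theta}$ are $\rho$ and $\rho^2$. Thus,
\[
\sum_{b,\theta}\pi_{b\theta}(p_{b\theta}-\rho)^2
=\sum_{b,\theta}\pi_{b\theta}\,p_{b\theta}^2-\rho^2
\leq\sum_{b,\theta}\pi_{b\theta}\,q_{b\theta}-\rho^2=0.
\]
So $p_{b\theta}=\rho$ in every part. Each $q_{b\theta}$ is then at least $\rho^2$,
which is their average, and so $q_{b\theta}=\rho^2$.

This holds for all registers. By~\eqref{guard} and the Boolean conditions, $\theta$
is thus a transition that $\A$ can take on the last letter of $v'$. By determinism,
there is only one such $\theta$ for each $b$. Finally, by~\eqref{update}, the new
expectations are $\alpha\rho+\beta$ and $(\alpha\rho+\beta)^2$. This completes the
induction, and proves (1).

\smallskip
For (2), the solution runs $S$ and simulates $\A$ until the first round in which
$\audit$ holds. From that round on, it replaces each register value $\rho$ by
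$|2\rho-1|$ in every round. The tag, the mode, and the register values are functions
of the view. The solution draws a uniform $U\in[0,1)$, independently of $S$ and of
the inputs, and sets $x_i=[U<\rho_i]$ and $y_i=[U<\rho_i^2]$. As $U$ is independent
of the view, the conditional expectations of these bits, in the current and in the
previous round, are the intended ones. So \eqref{guard}--\eqref{fold} hold. If the
left-hand side of an inequality has value $\eta$, then $\eta\in[0,2]$ is a function
of the view, and its slack bit is set to $[U<\eta/2]$.

For (3), let $e\geq1$ be such that all the constants of $\A$ are multiples of
$2^{-e}$, and let $\kappa=2e$. After round $t$, the register values are multiples of
$2^{-e(t+1)}$. Hence all the thresholds with which $U$ is compared in round $t$ are
multiples of $2^{-\kappa(t+1)}$. It thus suffices to draw $\kappa$ new binary digits
of $U$ in each round. The run of $\A$ visits finitely many configurations, and
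folding does not increase denominators. So only finitely many register values and
thresholds occur, and only boundedly many digits of $U$ have to be stored.
\end{proof}

\subsection{Secrecy can enforce expectations}\label{tests}

Consider an expectation specification $\ES$. By adding zero functions, we assume
that $m\geq1$ and that $m+1$ is a power of two. Let $N$ be a power of two such that
$|\ell_k|<N$ for all $k$. We define two safety specifications, $\varphi_0$ and
$\varphi_1$. Their inputs are $a\in A$, $k\in\{0,\ldots,m\}$, and
$j\in\{0,\ldots,2N-1\}$. Their outputs are $b\in B$, $h\in Y$,
$r\in\{0,\ldots,2N-1\}$, and a bit $c$.

Round $t$ is a \emph{test} if $k_t\neq0$. A \emph{phase} is a maximal interval of
rounds that are not tests. Let $\sigma_t=\sigma_\bot$ if $t=-1$ or $t$ is a test,
and let $\sigma_t=(a_t,b_t,h_t)$ otherwise. For $t\geq1$, let
\[
\lambda_t=\begin{cases}
\ell_{k_t}(\sigma_{t-2},\sigma_{t-1})&\text{if $t$ is a test and $t-1$ is not,}\\
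0&\text{otherwise.}
\end{cases}
\]
For $z\in\{0,1\}$, the specification $\varphi_z$ requires that for all $t\geq1$,
\[
c_t=1\quad\text{iff}\quad (r_{t-1}+j_t)\bmod 2N\ <\ N+z\lambda_t .
\]
Nothing else is required. The condition refers to at most three successive rounds,
so $\varphi_z$ is an LTL formula of the form $\chi\wedge G\chi'$, with $\chi$ and
$\chi'$ bounded. The sum $r_{t-1}+j_t$ is a jointly controlled lottery \cite{AM95}:
either side alone can make it uniform. In particular, $j_t$ is uniform and is chosen
after $r_{t-1}$. So, if $\varphi_z$ holds almost surely given a history $u$ of
length $t\geq1$, then
\begin{equation}\label{bias}
P(c_t=1\mid u,a_t,k_t)=\frac12+\frac{z\lambda_t}{2N}.
\end{equation}

For a view $v$ of length $t+1\geq1$ and for $k\neq0$, let $E_{v,k}$ be the event
that rounds $0,\ldots,t$ are not tests, their view is $v$, and $k_{t+1}=k$. A
strategy $P$ is \emph{unbiased} if $P(E_{v,k}\text{ and }c_{t+1}=1)=P(E_{v,k})/2$
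for all such $v$ and $k$. Its \emph{first phase} $P^\circ$ is defined by
\[
P^\circ(\sigma_0\cdots\sigma_t)=P(\sigma_0\cdots\sigma_t\mid k_0=\cdots=k_t=0).
\]
By~\eqref{causal}, these distributions are consistent and define a strategy with
input alphabet $A$.

\begin{lem}\label{enforce}
The specifications $\varphi_0$ and $\varphi_1$ have the following properties.
\begin{enumerate}
\item Every realization of $\varphi_0$ is unbiased.
\item If $P$ is an unbiased realization of $\varphi_1$, then $P^\circ$ solves $\ES$.
\item Let $Q$ solve $\ES$. Then $\varphi_0$ and $\varphi_1$ have realizations that
run a fresh copy of $Q$ in each phase, such that for every input sequence the
following hold. The sequence $b_0b_1\cdots$ has the same distribution in both, and
$c_0,c_1,\ldots$ are independent fair bits that are independent of this sequence. If
$Q$ is a randomized transducer with $\kappa$ coins, then the realizations are
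randomized transducers with $\kappa+\log_2(2N)+1$ coins.
\end{enumerate}
\end{lem}

\begin{proof}
Item (1) follows from~\eqref{bias} with $z=0$. For (2), let $v$ be a view of length
$t+1$ with $P^\circ(v)>0$. By~\eqref{bias} with $z=1$, we have
$\E[\lambda_{t+1}\mid E_{v,k}]=0$. As $k_{t+1}$ is independent of the earlier
rounds, this is the expectation of $\ell_k(\sigma_{t-1},\sigma_t)$ given $v$ in
$P^\circ$.

For (3), both realizations generate $b$ and $h$ by an independent copy of $Q$ in
each phase, and give them fixed values in tests. They choose $c_0$ and all the $r_t$
uniformly and independently, and set the other $c_t$ as required. Clearly, the
distribution of the outputs $b_t$ does not depend on $z$.

Fix an input sequence and a round $T$, and condition on $b_0,\ldots,b_T$. For
$t\leq T$, the value $\lambda_t$ is $0$, unless $t$ is the test that follows a
phase. In that case, it depends only on the copy of $Q$ in that phase, and this copy
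is conditioned exactly on its view. Hence $\lambda_1,\ldots,\lambda_T$ are
independent and have expectation $0$. The values $(r_{t-1}+j_t)\bmod 2N$ are
uniform, and are independent of each other and of the copies of $Q$. Thus
$c_0,\ldots,c_T$ are independent, and each is $1$ with probability $\frac12$.
\end{proof}

\section{Hiding Secrets from a Statistical Observer Is Undecidable}

Given a Turing machine $M$, we apply Lemma~\ref{rigid} to $\A_M$, and let
$\varphi_0$ and $\varphi_1$ be the specifications obtained from the result. Here $B$
has a single letter, and we omit it. The \emph{transcript} of a computation is the
sequence of letters $\xi_t=(a_t,k_t,c_t)$. We denote its alphabet by $\Xi$.

\subsection{A bias that cannot be avoided}

If $M$ rejects, then no realization of $\varphi_1$ is unbiased. We first show that
one statistic detects a bias in all of them, at all times.

\begin{lem}\label{score}
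If $M$ rejects, then there are $n\geq1$ and a function $F:\Xi^n\rightarrow\mathbb R$
with average $0$, such that the following holds. Let $P$ be a strategy, possibly
with additional signals, and let $u$ be a history of length $t$ with $P(u)>0$ and
$P(\varphi_1\mid u)=1$. Then $\E[F(\xi_t\cdots\xi_{t+n-1})\mid u]\geq1$.
\end{lem}

\begin{proof}
Let $K_l$ be the set of distributions of $\xi_0\cdots\xi_{l-1}$ in realizations of
$\varphi_1$. It is convex and compact. Assume that every $K_l$ contains the uniform
distribution. By compactness, $\varphi_1$ then has a realization whose whole
transcript is uniform. This realization is unbiased. By Lemmas~\ref{enforce}(2)
and~\ref{rigid}(1), the run of $\A_M$ is never stuck, contradicting the assumption
that $M$ rejects.

So, for some $l$, a hyperplane strictly separates the uniform distribution from
$K_l$. After shifting and scaling, we get a function $f:\Xi^l\rightarrow\mathbb R$
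with average $0$ whose expectation is at least $1$ under every distribution in
$K_l$. Let $n=l+1$. Define $F(\xi\cdot w)=2f(w)$ if $\xi$ is the letter of a test,
and $F(\xi\cdot w)=0$ otherwise. The average of $F$ is $0$.

If a computation satisfies $\varphi_1$ and round $t$ is a test, then
$\sigma_t=\sigma_\bot$, and so the suffix that starts in round $t+1$ satisfies
$\varphi_1$ too. Thus, given $u$ and any letter for round $t$ that is a test and has
positive probability, the later rounds form a realization of $\varphi_1$. The
expectation of $f$ on them is at least $1$. Round $t$ is a test with probability
$m/(m+1)\geq\frac12$, and the claim follows.
\end{proof}

\subsection{Hiding outputs}

Let $s$ be a new signal, and let
\[
\varphi_M=(s\wedge\varphi_1)\vee(\neg s\wedge\varphi_0).
\]
We hide $s$, $h$, and $r$. The only visible output is $c$. We allow $s$ to be either
an output, in which case $\Hid\subseteq O$, or an input.

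\begin{thm}[The gap, randomized transducers]\label{outputs}
With either role of $s$, the safety specification $\varphi_M$ has the following
properties.
\begin{enumerate}
\item If $M$ accepts, then a randomized transducer realizes $\varphi_M$ and
perfectly hides $s$. Its number of coins is computable from $M$, and its visible
output is uniformly distributed for every input sequence and either value of the
secret.
\item If $M$ rejects, then in every realization of $\varphi_M$, almost surely, $s$
holds iff the transcript is not normal. Moreover, there is a rule that guesses $s$
from the first $t$ letters of the transcript and errs with probability
$2^{-\Omega(t)}$. The rule and the bound depend only on $M$.
\end{enumerate}
\end{thm}

\begin{proof}
For (1), Lemmas~\ref{rigid}(3) and~\ref{enforce}(3) give randomized transducers for
$\varphi_0$ and $\varphi_1$ in which $c_0c_1\cdots$ is uniform for every input
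sequence. We read $s$, or choose it by a fair coin, and run the corresponding
transducer.

For (2), condition on the letter of round $0$, which determines the secret. If $s$
is false, then by~\eqref{bias} the letters $\xi_1,\xi_2,\ldots$ are independent and
uniform, and so the transcript is almost surely normal.

Take $n$ and $F$ from Lemma~\ref{score}, and for $i\geq1$ let
$Z_i=F(\xi_{in}\cdots\xi_{in+n-1})$. Given the rounds before $in$, the expectation
of $Z_i$ is $0$ if $s$ is false and is at least $1$ if $s$ is true. Our rule guesses
that $s$ is true iff the average of $Z_1,\ldots,Z_\nu$ exceeds $\frac12$. Let
$W=\max|F|$. Each $Z_i$ differs from its conditional expectation by at most $2W$.
By Azuma's inequality, the rule errs with probability at most
$\exp(-\nu/(32W^2))$.

By the Borel--Cantelli lemma, if $s$ is true, then almost surely the average
eventually stays above $\frac12$. In a normal transcript, it tends to the average of
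$F$, which is $0$. So the transcript is almost surely not normal.
\end{proof}

\subsection{Hiding inputs}

We now move to the deterministic transducers of \cite{KLS25}, and to an observer who
sees exactly the outputs. We replace the hidden outputs by visible ones that are
encrypted with a one-time pad.

\begin{thm}[The gap, deterministic transducers]\label{main}
Given a Turing machine $M$, we can construct sets $I$ and $O$, a signal $s\in I$,
and a safety LTL formula $\varphi$, such that the following hold for $\Hid=I$.
\begin{enumerate}
\item If $M$ accepts, then $\varphi$ is realized by a transducer whose output
sequence is uniformly distributed and independent of the secret $s$. In particular,
it perfectly hides $s$.
\item If $M$ rejects, then in every strategy that realizes $\varphi$, almost surely,
$s$ holds iff the output sequence is not normal. Moreover, a rule that depends only
on $M$ guesses $s$ from the first $t$ outputs with error probability
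$2^{-\Omega(t)}$.
\item Regardless of $M$, some transducer $\T$ realizes $\varphi$ and hides $s$ from
an observer that knows $\T$.
\end{enumerate}
\end{thm}

\begin{proof}
The inputs are $s,a,k,j$, a vector $\mathit{pad}$ with as many bits as the pair
$(h,r)$, and one signal for each coin in Theorem~\ref{outputs}(1). The outputs are
copies $\hat a$ and $\hat k$ of $a$ and $k$, the bit $c$, and a vector
$\mathit{enc}$ of the same length as $\mathit{pad}$. Let $\varphi'_z$ be obtained
from $\varphi_z$ by substituting $\mathit{enc}\oplus\mathit{pad}$ for $(h,r)$. We
define
\[
\varphi=G(\hat a=a\wedge\hat k=k)\wedge
\Big((s\wedge\varphi'_1)\vee
\big(\neg s\wedge\varphi'_0\wedge G(\mathit{enc}=\mathit{pad})\big)\Big).
\]

We start with (3). The transducer $\T$ copies $a$, $k$, and $\mathit{pad}$, so that
$r$ is always $0$. It sets $c_0=[j_0<N]$, and sets the other $c_t$ as required. As
$|\lambda_t|<N$, the input $j_t=0$ leads to $c_t=1$, and the input $j_t=2N-1$ leads
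to $c_t=0$. Hence $\T$ generates every output sequence with either value of $s$.

For (1), if $s$ is false, we behave as $\T$. Then $c_t=[j_t<N]$ for all $t$, and the
outputs are uniform. If $s$ is true, we run the randomized transducer of
Theorem~\ref{outputs}(1) on the coin inputs, copy $a$ and $k$, and output
$\mathit{enc}=(h,r)\oplus\mathit{pad}$. The transcript is uniform, and the vectors
$\mathit{enc}$ are uniform and independent of it. So the outputs are uniform in this
case too.

For (2), consider a realization of $\varphi$. Given a first letter in which $s$ is
false, each later output letter is $(a_t,k_t,[j_t<N],\mathit{pad}_t)$. These letters
are independent and uniform, so the output sequence is almost surely normal. Now
decode $(h,r)$ and delete the signals that do not occur in $\varphi_M$. The result
satisfies~\eqref{causal} and realizes $\varphi_M$. Its transcript is the output
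sequence without $\mathit{enc}$, and deleting signals preserves normality. So the
case in which $s$ is true, as well as the guessing rule, follow from
Theorem~\ref{outputs}(2).
\end{proof}

\subsection{Consequences}

\begin{cor}[Synthesis with statistical privacy]\label{rice}
Fix a statistical privacy notion and a class of strategies that contains all
transducers. It is undecidable whether a given safety LTL specification has a
realization in this class that is private for a given secret. This holds already
when $\Hid=I$ and the secret is a single signal. If the class contains all
randomized transducers, then it also holds when $\Hid\subseteq O$.
\end{cor}

\begin{proof}
By Theorems~\ref{main} and~\ref{outputs}, an algorithm for the problem would
separate the accepting machines from the rejecting ones.
\end{proof}

In the same way, the least success probability to which a system can hold the
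observer, which is always in $[\frac12,1]$, cannot be computed with an additive
error smaller than $\frac14$.

Differential privacy does not refer to a distribution on inputs, so we treat it
separately. Following \cite{DNPR10}, a strategy is
\emph{$(\varepsilon,\delta)$-differentially private} if
$P(E\mid w)\leq e^\varepsilon P(E\mid w')+\delta$ for all input sequences $w$ and
$w'$ that differ in one round, and all measurable sets $E$ of sequences of visible
outputs.

\begin{cor}[Synthesis with differential privacy]
Fix $\varepsilon\geq0$ and $0\leq\delta<1$. Given a safety LTL specification and a
set of hidden outputs, it is undecidable whether the specification has an
$(\varepsilon,\delta)$-differentially private realization. This holds both for
randomized transducers and for arbitrary strategies.
\end{cor}

\begin{proof}
Take $\varphi_M$ with $s$ as an input. If $M$ accepts, then the transducer in
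Theorem~\ref{outputs}(1) is $(0,0)$-differentially private. Assume that $M$ rejects,
and consider a realization. By Fubini's theorem, for almost every input sequence,
the normality test is correct with probability $1$. Flipping $s$ in round $0$
preserves the uniform measure. So there are two such sequences, $w$ and $w'$, that
differ only in that $s$ is initially true in $w$ and false in $w'$. Let $E$ consist
of the sequences $c_0c_1\cdots$ that, together with the common values of $a$ and
$k$, form a transcript that is not normal. Then $P(E\mid w)=1$ and $P(E\mid w')=0$.
\end{proof}

\begin{rem}[Labelled MDPs]
The realizations of $\varphi_1$ correspond to the strategies of a finite MDP. A
state records the last two letters, an action chooses a legal response to each input
letter, and the input is then drawn uniformly. Label each step by its transcript
letter. If $M$ accepts, then a finite-memory strategy makes the labels uniform, and
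if $M$ rejects, then no strategy does. So the trace-refinement problem of
\cite{FKS20} is undecidable also for finite-memory strategies, already for a Markov
chain with one state.
\end{rem}

\section{When the Observer Knows the System}

The observer in Theorem~\ref{main} succeeds without knowing the system. We show that
this is a general phenomenon. The argument is the classical one for testing convex
sets of distributions \cite{LeC86}.

A \emph{guess} is a measurable function $g$ that maps each observation to the
probability with which the observer declares that $\psi$ holds. Let $\suc(P,g)$ be
the probability that she is right.

\begin{thm}[Knowledge of the system]\label{minimax}
Let $\varphi$ be a realizable safety LTL specification, $\psi$ a bounded secret, and
$\Hid$ any set of signals. With $P$ ranging over the strategies that realize
$\varphi$, we have
\[
\min_P\ \sup_g\ \suc(P,g)\ =\ \sup_g\ \inf_P\ \suc(P,g).
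\]
This value is the limit of a nondecreasing sequence of rationals that is computable
from $\varphi$, $\psi$, and $\Hid$. It equals $\frac12$ iff some realization
perfectly hides $\psi$.
\end{thm}

\begin{proof}
We consider only $n$ for which $\psi$ depends on the first $n$ rounds. The best
success probability of a guess that reads $n$ rounds is
\[
\suc_n(P)=\sum_{v\in(2^\V)^n}\max\{P(v\wedge\psi),\,P(v\wedge\neg\psi)\}.
\]
This is continuous in $P$ and nondecreasing in $n$. By martingale convergence, it
tends to $\sup_g\suc(P,g)$. Let $\val_n=\min_P\suc_n(P)$ and $\val=\sup_n\val_n$.
The sets $\{P:\suc_n(P)\leq\val\}$ are nonempty, compact, and decreasing. So they
have a common element, and the left-hand side in the theorem is $\val$.

The distributions of the first $n$ rounds of realizations form a rational polytope.
It is defined by~\eqref{causal}, and by giving probability $0$ to the histories from
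which the system does not win the game for $\varphi$. These histories are computable
\cite{PR89}, so $\val_n$ is computable by linear programming. The guesses that read
$n$ rounds form a cube, and $\suc$ is affine in each argument. By von Neumann's
minimax theorem, one such guess succeeds with probability at least $\val_n$ against
all realizations. Thus the right-hand side is at least $\val$, and the other
inequality is trivial.

Finally, $\sup_g\suc(P,g)=\frac12$ iff $P(v\wedge\psi)=P(v\wedge\neg\psi)$ for all
finite observations $v$, which holds iff $P$ perfectly hides $\psi$.
\end{proof}

\section{The Power of Perfect Secrecy}

So far we have used affine automata that ignore the interaction. We now let them
read it. Let $I_0\subseteq I$ and $O_0\subseteq O$. The \emph{restriction} of a
strategy to $I_0$ and $O_0$ is obtained by fixing the other inputs to false and
deleting the other outputs.

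\begin{thm}[Simulating effectively closed specifications]\label{universal}
Given an effectively closed language $C\subseteq(2^{I_0\cup O_0})^\omega$, we can
construct sets $I\supseteq I_0$, $O\supseteq O_0$, and
$\Hid\subseteq O\setminus O_0$, a signal $s\in\Hid$, and a safety LTL formula
$\varphi$, such that the following holds. A strategy over $I_0$ and $O_0$ realizes
$C$ iff it is the restriction of a strategy that realizes $\varphi$ and perfectly
hides $s$.
\end{thm}

\begin{proof}
Let $\A$ be an affine automaton for $C$, let $\ES$ be obtained from it by
Lemma~\ref{rigid}, and let $\varphi_0$ and $\varphi_1$ be as in
Section~\ref{tests}. We take $\varphi=(s\wedge\varphi_1)\vee(\neg s\wedge\varphi_0)$
for a new output $s$, and hide $s$, $h$, and $r$.

Assume that $S$ realizes $C$. Lemmas~\ref{rigid}(2) and~\ref{enforce}(3) give
realizations of $\varphi_0$ and $\varphi_1$ with the same distribution on
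observations. Choosing between them by a fair bit $s$ perfectly hides $s$. When the
new inputs are false, there is only one phase, and so the restriction is $S$.

Conversely, assume that $P$ realizes $\varphi$ and perfectly hides $s$. Let $P_z$ be
$P$ conditioned on the secret having value $z$. The first input is visible, and thus
independent of the secret, so $P_z$ satisfies~\eqref{causal}. It realizes
$\varphi_z$, and $P_0$, $P_1$, and $P$ have the same distribution on observations.
By Lemma~\ref{enforce}(1), $P_0$ is unbiased. Hence so is $P_1$, and by
Lemma~\ref{enforce}(2), $P_1^\circ$ solves $\ES$.

Let $v$ have positive probability in the restriction of $P$. Then $v$, extended with
false values for the new inputs, has positive probability in $P$, and hence in
$P_1$. So it is a view of positive probability in $P_1^\circ$ in which $\audit$ is
always false. By Lemma~\ref{rigid}(1), $\A$ is not stuck on $v$. Thus the
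restriction realizes $L(\A)=C$.
\end{proof}

A strategy is \emph{computable} if, given a history and an input letter, the
probabilities of the output letters can be computed to any desired precision.

\begin{cor}[Noncomputable secrecy]
There is a safety LTL specification, with a set of hidden outputs and a secret $s$,
such that some realization perfectly hides $s$, yet no computable realization does.
\end{cor}

\begin{proof}
Let $I_0=\varnothing$ and $O_0=\{o\}$. Let $C$ require that $o$ is true in round $n$
if the $n$-th Turing machine accepts, and is false if it rejects. This language is
nonempty and effectively closed, and we apply Theorem~\ref{universal} to it. If a
computable realization perfectly hides $s$, then its restriction is a computable
strategy that realizes $C$. Computing the probability of $o$ in round $n$ up to
$\frac14$ then separates the accepting machines from the rejecting ones.
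\end{proof}

\begin{cor}[The complexity of perfect secrecy]\label{degrees}
Consider the problem of deciding whether an LTL specification has a realization that
perfectly hides a given bounded secret, for a given set of hidden signals.
\begin{enumerate}
\item For transducers, and for randomized transducers, it is $\Sigma^0_1$-complete.
\item For arbitrary strategies and safety specifications, it is $\Pi^0_1$-complete.
\item For arbitrary strategies and arbitrary specifications, it is $\Sigma^1_1$-hard.
\end{enumerate}
\end{cor}

\begin{proof}
For (1), we enumerate the candidates and model-check them. For a candidate $P$, the
function $v\mapsto P(v\wedge\psi)-P(v\wedge\neg\psi)$ on finite observations is
computed by a finite automaton with rational weights. We can decide whether it is
identically zero \cite{Tze92}. So the problem is in $\Sigma^0_1$.

For hardness, let $R$ be the recursively enumerable set of machines for which the
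instance in Theorem~\ref{main} is positive. Given a machine $M'$, use the recursion
theorem to construct a machine $M$ that runs $M'$ in parallel with an enumeration of
$R$. It accepts if $M'$ halts first, and rejects if $M$ itself is listed first. The
latter is impossible by Theorem~\ref{main}(2). With Theorem~\ref{main}(1), we get
that $M\in R$ iff $M'$ halts.

For (2), an instance is negative iff the specification is unrealizable or some
$\val_n$ in the proof of Theorem~\ref{minimax} exceeds $\frac12$. For hardness,
apply Theorem~\ref{universal} to the language that is empty if a given machine
halts, and contains all words otherwise.

For (3), we reduce from the existence of an infinite path in a computable subtree of
$\mathbb N^*$, which is $\Sigma^1_1$-complete \cite{Rog67}. Let $I_0=\varnothing$
and $O_0=\{o\}$. Let $C$ forbid the prefixes $0^{n_1}1\cdots0^{n_l}1$ for which
$n_1\cdots n_l$ is not in the tree. To the formula from Theorem~\ref{universal}, add
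the requirement that $GFo$ holds if all inputs are always false. An infinite path
gives a word in $C$ that satisfies $GFo$, and the realization constructed from this
word meets the new requirement. Conversely, the restriction of a realization that
perfectly hides $s$ realizes both $C$ and $GFo$, so the tree has an infinite path.
\end{proof}

By the proof of (1), bounded synthesis of transducers with perfect secrecy of a
bounded secret is decidable. It follows that no computable function bounds the size
of a smallest such transducer.

\section{Directions for Future Research}

Our results rule out a complete synthesis algorithm for statistical privacy, and so
they call for useful sufficient conditions. The certified privacy of \cite{KLS25}
suggests one. If only outputs are hidden, and the alternative computation generated
as a certificate also satisfies the specification, then choosing between the two
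computations by one coin perfectly hides the secret. It would be interesting to find
decidable conditions that also cover systems that need fresh randomness throughout
the interaction.

Our specifications use a number of hidden signals that grows with the machine, and
we have not tried to minimize it. We also do not know whether
Theorem~\ref{minimax} extends to liveness specifications and secrets, where
compactness fails. Finally, when $M$ rejects, the observer learns the secret
exponentially fast, but the exponent we obtain may be tiny. Our gap therefore leaves
open whether one can approximate the slowest \emph{rate} at which a realization
leaks its secret. An algorithm for this would tell a designer for how long a secret
can be kept.

\end{document}
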